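# HOW CLOSE CAN SHRINKAGE GET TO THE BEST STEP? AN OPTIMAL ORACLE INEQUALITY FOR PREDICT-THEN-OPTIMIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-stage fit and a decision-focused fit can be combined by a James–Stein weight. The known guarantee compares this weight with the best fixed step between the fits. Its remainder is governed by a largest eigenvalue, and dominance over the decision-focused fit needs a regime condition. We determine the best possible inequality of this kind. Whenever the cross-covariance between the decision-focused fit and the gap has rank at least three, the smallest achievable coefficient of the remainder, over all estimators, is given exactly by the sharp constant of a Hardy inequality. The rule that attains it dominates the decision-focused fit with no regime condition. When the two-stage fit is efficient, the worst-case remainder falls from $4\lambda_{\max}(\Sigma)$ to $3\operatorname{tr}(\Sigma^2)/\operatorname{tr}(\Sigma)$, where $\Sigma$ is the weighted covariance of the gap. This order is optimal for every $\Sigma$, and an explicit rule attains it. Scalar weights can miss the optimal coefficient by an arbitrarily large factor. All statements concern the local limit experiment, and we report no experiments.

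## 1 INTRODUCTION

A model that predicts the costs of an optimization problem can be fitted by least squares or trained on the decisions it produces. The first fit is usually less noisy. The second is aimed at the decisions even when the model is wrong. Anonymous (2026), called *the source* below, combines them by choosing a step along the segment that joins them.

Theorem 2 of the source gives two guarantees. Suppose for the moment that least squares is efficient, and let $\Sigma$ be the covariance of the gap between the fits, in the geometry of the decision loss. The chosen step loses at most $4\lambda_{\max}(\Sigma)$ against the best fixed step. It beats the decision-focused fit if the effective dimension $\operatorname{tr}\Sigma/\lambda_{\max}(\Sigma)$ is at least four, and two variants lower that threshold to anything above two. On one of the source's electricity markets, a model with a shared head has effective dimension 1.18 to 1.55.

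We ask which of these costs are unavoidable. The largest eigenvalue turns out to be the price of using one weight for every direction. If the James–Stein constant may vary with the direction, the term of Stein's identity that produces this eigenvalue can be equalized across directions. Optimizing over all estimators then leads to an eigenvalue problem on a sphere.

**Contributions.** (1) The exact optimal coefficient in the oracle inequality, without assuming that least squares is efficient, and a dominating rule that attains it (Section 3.1). (2) An explicit rule that improves both the uniform bound and the tail coefficient of the source's theorem (Section 3.2). (3) In the efficient case, the minimax remainder for every covariance up to a universal factor, and the sharp constant two for bounds stated through $\lambda_{\max}$ (Section 3.3). (4) A lower bound showing that a better scalar weight cannot give these results (Section 3.4).

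## 2 SETTING

**The two fits.** Let $\hat\theta_E$ be the two-stage fit, $\hat\theta_I$ the smoothed decision-focused fit and $\hat\Delta=\hat\theta_I-\hat\theta_E$, all in the $r$ identified coordinates. We adopt the source's local misspecification condition (its Assumption L-S). With $\theta^*_{I,n}$ the decision-focused target, it gives the jointly Gaussian limit
$$\sqrt n\,(\hat\theta_I-\theta^*_{I,n},\ \hat\Delta)\to_d (Z_I,G),\qquad \mathbb EZ_I=0,\quad G\sim N(\delta,V_\Delta),\quad V_\Delta\succ0 .$$
Write $C=\operatorname{Cov}(Z_I,G)$. Risk is the expected squared error of the limit law in a metric $W\succ0$. Put
$$Z=W^{1/2}Z_I,\qquad X=W^{1/2}G\sim N(\eta,\Sigma),\qquad M=\operatorname{Cov}(Z,X)=W^{1/2}CW^{1/2}.$$
The source's constants $\tau_W,\kappa_W,\nu_W$ become
$$\tau=\operatorname{tr}\Sigma,\qquad \kappa=\operatorname{tr}M,\qquad \nu=\lambda_{\max}\big((M+M^\top)/2\big),$$
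and, as there, we assume $\kappa>0$. Its test statistic is $T=|X|^2$, with mean $s=\tau+|\eta|^2$. In the *Hausman case*, where least squares is efficient, $M=\Sigma$.

**Estimators and gains.** In the limit one observes $X$ and $Y=h+Z$, where $h$ is the unknown local position of the target. An *estimator* is any measurable $\hat h(X,Y)$. Its *gain* over the decision-focused fit is
$$\Gamma(\eta)=\mathbb E|Z|^2-\sup_h\mathbb E|\hat h-h|^2 .$$
A *rule* is an estimator $Y-\gamma(X)$, whose risk does not depend on $h$. A *path rule* has $\gamma(x)=w(x)x$ for a measurable real function $w$. The constant weights $0$ and $1$ give the two fits. The best fixed step gains
$$\Gamma_{\rm or}(\eta)=\max_{0\le w\le1}(2w\kappa-w^2s)\le\kappa^2/s,\tag{1}$$
with equality when $s\ge\kappa$. The *remainder* of an estimator is $R=\Gamma_{\rm or}-\Gamma$.

**The guarantee to be improved.** Theorem 2 of the source states that its path rule SURE satisfies
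$$R\le4\kappa\nu\,\mathbb E\big[\mathbf 1\{T>\bar\tau\}/T\big]\le4\kappa\nu/\bar\tau,\qquad \bar\tau=\max(\tau,\kappa),\tag{2}$$
and has $\Gamma>0$ everywhere if $\kappa\ge4\nu$. The middle term of (2) is asymptotic to $4\kappa\nu/s$ as $|\eta|\to\infty$. The variants SURE-safe and JS-W have $\Gamma>0$ if $\kappa>2\nu$.

**Singular coordinates.** Let $M=\sum_{i=1}^q\sigma_ie_if_i^\top$ be a singular value decomposition, with $\sigma_1\ge\dots\ge\sigma_q>0$. Put
$$\bar X=(f_i^\top X)_{i\le q},\qquad S_1=\sum_i\sigma_i,\qquad S_2=\sum_i\sigma_i^2,\qquad \beta=S_2/S_1 .$$
A field $g:\mathbb R^q\to\mathbb R^q$ defines the rule $\gamma(X)=\sum_ig_i(\bar X)e_i$. In the Hausman case $q=r$, $\kappa=\tau=S_1$, $\nu=\sigma_1$ and $\beta=\operatorname{tr}\Sigma^2/\operatorname{tr}\Sigma$.

## 3 THE METHOD

All proofs are in Appendix A.

### 3.1 THE OPTIMAL RULE

For $q\ge3$ define the Hardy constant
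$$\Lambda_*=\inf_{0\ne u\in C_c^\infty(\mathbb R^q\setminus\{0\})}\frac{4\int\sum_i\sigma_i^2(\partial_iu)^2\,dx}{\int u^2|x|^{-2}\,dx}.\tag{3}$$

**Lemma 1 (ground state).** *We have $\Lambda_*>0$. There is a smooth positive $\psi$ on $\mathbb R^q\setminus\{0\}$, homogeneous of degree $-(q-2)/2$, such that*
$$-4\sum_i\sigma_i^2\partial_i^2\psi=\Lambda_*\,\psi/|x|^2 .$$

The *Hardy rule* is given by $g_i=-2\sigma_i\,\partial_i\log\psi$. If $M=I_q$, then $\Lambda_*=(q-2)^2$ and this is the James–Stein rule.

**Theorem 1 (optimal oracle inequality and dominance).** *In (a) to (c) let $q\ge3$ and $K_*=\kappa^2-\Lambda_*$.*

*(a) Guarantee. For every $\eta$, the Hardy rule satisfies*
$$\Gamma=\Lambda_*\,\mathbb E|\bar X|^{-2}>\frac{\Lambda_*}{s}>0,\qquad R<\frac{K_*}{s}.$$

*(b) Optimality. Every estimator has $\liminf_{|\eta|\to\infty}s\,\Gamma\le\Lambda_*$. Hence $K_*$ is the smallest $K$ for which some estimator has $R\le K/s$ for all $\eta$. Likewise, $\Lambda_*/\kappa^2$ is the largest $c$ for which some estimator has $\Gamma\ge c\,\Gamma_{\rm or}$ for all $\eta$.*

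*(c) Size of the constant.*
$$(S_1-2\beta)_+^2\ \le\ \Lambda_*\ \le\ S_1^2-\frac{2S_2}{1+4\sigma_1/S_1}.$$
*In the Hausman case, $\tfrac25\operatorname{tr}\Sigma^2\le K_*\le4\operatorname{tr}\Sigma^2$.*

*(d) Rank three is needed. If $q\le2$, a rule with $\Gamma\ge0$ everywhere has $\Gamma\equiv0$.*

In words: one rule beats the decision-focused fit at every misspecification and secures the largest share of the oracle's gain that any estimator can guarantee. In the Hausman case, the coefficient $4\operatorname{tr}(\Sigma)\lambda_{\max}(\Sigma)$ of (2) is replaced by one of order $\operatorname{tr}\Sigma^2$. Outside that case $K_*$ can be nonpositive, and the rule then beats both fits and every fixed step. Part (d) is classical admissibility, included to show that the hypothesis cannot be relaxed.

### 3.2 AN EXPLICIT RULE

The function $\psi$ solves a partial differential equation. The next rule needs only a scalar root. For $q\ge3$ let $L>0$ solve
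$$\sum_{i=1}^q\frac{\sigma_i}{\sqrt{L+4\sigma_i^2}}=1.\tag{4}$$
The left side decreases from $q/2$ to $0$, so there is exactly one root. The *spectral rule* and its constant are
$$g_i(x)=\frac{d_ix_i}{|x|^2},\qquad d_i=\sqrt{L+4\sigma_i^2}-2\sigma_i,\qquad \Lambda=2\sum_i\sigma_id_i-L.\tag{5}$$

**Theorem 2 (the spectral rule).** *Let $q\ge3$.*

*(a) Exact gain. For every $\eta$, $\Gamma=\Lambda\,\mathbb E|\bar X|^{-2}$, and $0<\Lambda\le\Lambda_*$.*

*(b) The constant. $\sqrt\Lambda\ge S_1-2\beta$ and $\sqrt\Lambda\ge\sigma_3+\dots+\sigma_q\ge\kappa-2\nu$.*

*(c) Oracle inequality. For every $\eta$, $R<(\kappa^2-\Lambda)/s$, where*
$$\kappa^2-\Lambda\le\min\Big\{\kappa^2-(\kappa-2\nu)_+^2,\ \frac{4\kappa^2S_2}{S_1^2}\Big\}<4\kappa\nu .$$
*Moreover $R<4\kappa\nu/\max(s,\kappa)\le4\kappa\nu/\bar\tau$.*

In words: the rule is James–Stein with one constant per direction, chosen so that the unbiased estimate of the gain is exactly $\Lambda/|\bar X|^2$. In the Hausman case it keeps at least the share $(1-2/d)_+^2$ of the oracle's gain, where $d=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$. This $d$ is the Satterthwaite degrees of freedom of the source's test. It lies between the effective dimension and its square.

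### 3.3 THE WORST-CASE REMAINDER

Theorem 1 weights the remainder by $s$. We now remove the weight. When $q\le2$, let the Hardy and spectral rules return the decision-focused fit.

**Theorem 3 (minimax remainder).** *Assume the Hausman case.*

*(a) The Hardy and spectral rules have $R\le3\beta$ for every $\eta$.*

*(b) For every $\Sigma$ and every estimator, $\sup_\eta R\ge\beta/(4+8\sigma_1/\tau)\ge\beta/12$.*

*(c) Let $q\ge3$ and $a=\tau-\sigma_1-\sigma_2$. The rule (9) of Appendix A.5 has $\Gamma\ge a^2/(a+|\eta|^2)$ and $R\le\sigma_1+\sigma_2$ for every $\eta$. For $\Sigma=I_q$, the infimum of $\sup_\eta R$ over all estimators tends to $2$ as $q\to\infty$.*

In words: not knowing the best step costs an amount of order $\operatorname{tr}\Sigma^2/\operatorname{tr}\Sigma$, for each covariance separately. If the bound must be a multiple of the largest eigenvalue, the best universal multiple is two.

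### 3.4 WHY THE RULE LEAVES THE PATH

**Proposition 1.** *In the Hausman case with $\tau>2\sigma_1$, every path rule satisfies*
$$\limsup_{|\eta|\to\infty}sR\ge4\sigma_1(\tau-\sigma_1).$$

In words: a scalar weight pays for the largest eigenvalue whichever function of the gap it is, even if it may extrapolate beyond the two fits.

### 3.5 THE PROCEDURE

**Algorithm 1** Spectral shrinkage from two fits

**Input:** $\hat\theta_E$, $\hat\theta_I$, the weight $\hat W$ and the sandwich estimate $\hat C$.

1. Decompose $\hat W^{1/2}\hat C\hat W^{1/2}=\sum_{i\le q}\sigma_ie_if_i^\top$. If $q\le2$, return $\hat\theta_I$.
2. Solve (4) by bisection and compute $d_i$ from (5).
3. Set $x_i=\sqrt n\,f_i^\top\hat W^{1/2}\hat\Delta$.
4. **Return** $\hat\theta_I-n^{-1/2}\hat W^{-1/2}\sum_i(d_ix_i/|x|^2)\,e_i$.

**Proposition 2.** *(a) Let $r\ge3$, let $C$ be invertible and let $(\hat W,\hat C)$ be consistent along the local sequence. Then the plug-in spectral and Hardy rules have the limit laws, and hence the asymptotic risks, analyzed above.*

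*(b) In the Hausman case, replacing $d_i/|x|^2$ by $\min(1,d_i/|x|^2)$ does not decrease the gain of the spectral rule at any $\eta$.*

## 4 EXAMPLES

### 4.1 How much smaller can the remainder be?

Take the Hausman case with one eigenvalue $1$ and $m^2$ eigenvalues $1/m$, where $m\ge2$. Then $\tau=m+1$ and $S_2=2$. The uniform bound in (2) is $4$, whereas the spectral rule has $R\le6/(m+1)$. Every path rule has $\limsup sR\ge4m$, whereas the spectral rule has $sR<8$ everywhere.

### 4.2 Is anything gained at effective dimension two?

Take one eigenvalue $1$ and $m\ge2$ eigenvalues $1/m$. SURE-safe and JS-W return the decision-focused fit and gain nothing. Here $S_1-2\beta=1-1/m$, so the spectral rule keeps at least the share $(1-1/m)^2/4$ of the oracle's gain at every misspecification.

### 4.3 Can the rule beat both fits?

Let $r\ge3$, $\Sigma=I_r$, $M=\operatorname{diag}(1,\dots,1,-1)$ and $\operatorname{Cov}Z=2I_r$. Then $\kappa=r-2$ and $\Lambda=(r-2)^2$, so $R<0$ for every $\eta$. The same holds whenever $\sigma_3+\dots+\sigma_q\ge\kappa$.

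## 5 RELATED WORK

**The inequality being sharpened.** The model, the risk along the path and the benchmark (2) come from the source, which builds on Hansen (2016). For equal variances, the remainder is at most twice the variance for James–Stein (Donoho & Johnstone, 1995) and at most four times the variance for the SURE weight (Tibshirani & Rosset, 2019). For unequal variances, Jing et al. (2026, Theorems 2.1 and 2.2) obtain dominance above effective dimension two, and a remainder of four times the operator norm above effective dimension four. Wang (2026) states a remainder of twice the operator norm, arguing from the classical James–Stein bound; we do not use that statement. Each of these bounds scales with the largest eigenvalue. Armstrong et al. (2023) optimize a different criterion, the risk ratio to an oracle that knows a bound on the bias.

**Unequal variances.** That some dominating estimator exists in three dimensions under any quadratic loss is known (Berger, 1976a), and so is the trace condition for spherical weights (Bock, 1975). Our contribution on dominance is that it holds together with the optimal oracle inequality. Tan (2015) constructs a minimax rule whose Bayes risk, over a scale family of normal priors, is within the sum of four leading coordinate terms of the optimum. Rule (9) combines his capping of the leading coordinates with a quadratic form of Stein (1981). For that rule we claim only the pointwise bound of Theorem 3(c).

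**Shrinkage and elliptic equations.** The link between Bayes risk and Dirichlet integrals is due to Brown (1971), and the risk formula for logarithmic gradients to Stein (1981). Berger (1976b) studies risk at infinity. Bickel (1981) obtains a second-order minimax constant from a principal eigenvalue. Our tail lower bound is a van Trees argument (Gill & Levit, 1995). The reduction of a homogeneous Hardy inequality to the sphere, used in Lemma 1, is standard (Hoffmann-Ostenhof & Laptev, 2015).

## 6 LIMITATIONS AND WHAT CHANGES IN PRACTICE

**What is optimal.** The coefficient $K_*$ is exact. The unweighted minimax remainder is determined up to a factor of 36, and only in the Hausman case. The spectral rule need not attain $\Lambda_*$.

**What is not claimed.** The new rules do not beat SURE at every $\eta$. For $M=\Sigma=I_3$ and $\eta=0$, their remainder without clipping is $2$, while the middle term of (2) is about $1$. As in the source, the loss is the $W$-weighted error in the limit experiment. Passing to decision regret needs the source's Assumptions D and R.

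**What changes in practice.** Algorithm 1 uses matrices that the adequacy test already computes and needs no refit. A low effective dimension is no longer a reason to give up shrinkage. The correction is large when the observed gap is very small, and in the Hausman case Proposition 2(b) removes this at no cost.

## A STATEMENTS AND PROOFS

Besides Gaussian integration by parts and standard elliptic estimates, we use two classical facts.

**(F1)** Let $\Delta_S$ be the Laplacian of the unit sphere in $\mathbb R^q$, $q\ge3$. Let $\alpha>0$ and let $v$ be smooth and positive on the sphere. The lowest eigenvalue of $(-\Delta_S+\alpha^2)\phi=\lambda v\phi$ is positive and simple, with a smooth positive eigenfunction.

**(F2)** In dimension one or two, a normal vector with known nonsingular covariance is admissible for its mean under squared Euclidean loss (James & Stein, 1961).

Throughout, put $A=M\Sigma^{-1}$ and write
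$$Z=A(X-\eta)+\xi,\tag{6}$$
where $\xi$ is centered Gaussian and independent of $X-\eta$. In the Hausman case $A=I$, and we use coordinates in which $\Sigma=\operatorname{diag}(\sigma_i)$ and $\bar X=X$.

### A.1 Three lemmas

**Lemma 2 (gain identity).** *Let $q\ge3$, and let $g$ be smooth off the origin and homogeneous of degree $-1$. Then $\mathbb E[e_i^\top Z\,g_i(\bar X)]=\sigma_i\mathbb E\,\partial_ig_i(\bar X)$, and*
$$\Gamma=\mathbb E\Big[2\sum_i\sigma_i\partial_ig_i(\bar X)-|g(\bar X)|^2\Big].$$

*Proof.* We have $\operatorname{Cov}(e_i^\top Z,\bar X_j)=e_i^\top Mf_j=\sigma_i\mathbf 1\{i=j\}$. Apply Gaussian integration by parts to $g_i(x)\chi(|x|/\epsilon)$, where $\chi$ is smooth, zero on $[0,1]$ and one on $[2,\infty)$. The density of $\bar X$ is bounded, so the term containing $\chi'$ has expectation $O(\epsilon^{q-2})$. Both $|g|^2$ and $|\nabla g|$ are $O(|x|^{-2})$, hence integrable. Letting $\epsilon\to0$ gives the first identity. Expanding $|Z-\gamma(X)|^2$ gives the second. ∎

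**Lemma 3 (Bayes bound).** *Draw $\eta$ from a prior with finite second moments, independently of $(Z,X-\eta)$, and put $\zeta=\mathbb E[Z\mid X]$. Suppose an estimator has $\Gamma\ge\Gamma_0$ on the support of the prior, with $\Gamma_0$ bounded and measurable.*

*(a) $\mathbb E\Gamma_0(\eta)\le\mathbb E|\zeta|^2$. For a path rule, $\mathbb E\Gamma_0(\eta)\le\mathbb E[(\zeta^\top X)^2/|X|^2]$.*

*(b) Let $\eta=\rho\sum_it_if_i$, where $\rho>0$ and $t$ has density $u^2$ with $u\in C_c^\infty(\mathbb R^q)$. Then*
$$\zeta=-\rho^{-1}\mathbb E[J\mid X],\qquad J=\sum_i\frac{2\sigma_i\,\partial_iu(t)}{u(t)}\,e_i .$$

*Proof.* (a) Give $h$ the prior $h=A\eta+h'$, with $h'\sim N(0,vI)$ independent of everything else. By (6), the data are equivalent to $X$ and $Y-AX=h'+\xi$. The pairs $(\eta,X)$ and $(h',h'+\xi)$ are independent. So, with $\Xi=\operatorname{Cov}\xi$, the Bayes risk for $h$ is
$$\mathbb E\big|A\eta-\mathbb E[A\eta\mid X]\big|^2+\operatorname{tr}\big(\Xi(I+\Xi/v)^{-1}\big).$$
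Since $Z-\zeta=\xi-(A\eta-\mathbb E[A\eta\mid X])$, this tends to $\mathbb E|Z-\zeta|^2=\mathbb E|Z|^2-\mathbb E|\zeta|^2$ as $v\to\infty$. The average risk of the estimator is at most $\mathbb E|Z|^2-\mathbb E\Gamma_0$, which gives the first claim.

For a path rule, $\mathbb E|Z-wX|^2=\mathbb E|Z-\zeta|^2+\mathbb E|\zeta-wX|^2$. The second claim follows from $|\zeta-wX|^2\ge|\zeta|^2-(\zeta^\top X)^2/|X|^2$.

(b) By (6), $\zeta=\sum_i\sigma_ie_i\,\mathbb E[f_i^\top\Sigma^{-1}(X-\eta)\mid X]$. If $\varphi$ is the $N(0,\Sigma)$ density, then
$$\partial_{t_i}\varphi(x-\eta)=\rho\,f_i^\top\Sigma^{-1}(x-\eta)\,\varphi(x-\eta).$$
Multiply by $u(t)^2$, integrate by parts in $t_i$ and divide by the marginal density of $X$. ∎

**Lemma 4 (inverse moment).** *Let $Q=c+\sum_{i\le q}(\mu_i+\sqrt{\sigma_i}N_i)^2$, with $c\ge0$ and $N_i$ independent standard normal, and let $m=\mathbb EQ$. Then*
$$\frac1{\mathbb E[1/Q]}\le m-\frac{2S_2}{m+4\sigma_1}.$$

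*Proof.* The variance of $Q$ is $V=V_0+V_1$, with $V_0=2S_2$ and $V_1=4\sum\sigma_i\mu_i^2$. Its third central moment is
$$k_3=8\sum\sigma_i^3+24\sum\sigma_i^2\mu_i^2\le\sigma_1(4V_0+6V_1).$$
Put $\ell=1-V(Q-m)/(mV+k_3)$. Then $\mathbb E\ell=1$ and $\mathbb E[\ell^2Q]=m-V^2/(mV+k_3)$. By Cauchy–Schwarz, $1\le\mathbb E[\ell^2Q]\,\mathbb E[1/Q]$. It remains to note that
$$V^2(m+4\sigma_1)\ge mV_0V+4\sigma_1V_0(V_0+2V_1)\ge V_0(mV+k_3).\qquad∎$$

### A.2 Proof of Lemma 1

Put $y_i=x_i/\sigma_i$, $\alpha=(q-2)/2$ and $v(\omega)=1/\sum_i\sigma_i^2\omega_i^2$. Take $(\lambda,\phi)$ from (F1) and set $\psi=|y|^{-\alpha}\phi(y/|y|)$. In polar coordinates,
$$-\sum_i\sigma_i^2\partial_{x_i}^2\psi=-\Delta_y\psi=|y|^{-\alpha-2}(-\Delta_S+\alpha^2)\phi=\lambda\psi/|x|^2 .$$
It remains to show that $\Lambda_*=4\lambda$. Every test function can be written $u=\chi\psi$ with $\chi\in C_c^\infty(\mathbb R^q\setminus\{0\})$. Integration by parts gives
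$$\int|\nabla_yu|^2dy=\lambda\int\frac{u^2}{|x|^2}\,dy+\int\psi^2|\nabla_y\chi|^2dy .$$
Thus $\Lambda_*\ge4\lambda$. Now take $\chi=\chi_0(k^{-1}\log|y|)$ for a fixed nonzero $\chi_0\in C_c^\infty(\mathbb R)$. The first integral on the right is a positive constant times $k$, and the second is a constant times $1/k$. Letting $k\to\infty$ gives equality. ∎

### A.3 Proof of Theorem 1

(a) The field $g_i=-2\sigma_i\partial_i\log\psi$ is homogeneous of degree $-1$. By Lemma 1,
$$2\sum_i\sigma_i\partial_ig_i-|g|^2=-4\sum_i\sigma_i^2\big(\partial_i^2\log\psi+(\partial_i\log\psi)^2\big)=-\frac4\psi\sum_i\sigma_i^2\partial_i^2\psi=\frac{\Lambda_*}{|x|^2}.$$
Lemma 2 gives the gain. The strict Jensen inequality gives $\mathbb E|\bar X|^{-2}>1/\mathbb E|\bar X|^2\ge1/s$, and (1) gives the remainder.

(b) Suppose $\liminf s\Gamma>c>0$. Fix $u\in C_c^\infty(\mathbb R^q\setminus\{0\})$ with $\int u^2=1$, and use the prior of Lemma 3(b). For large $\rho$ we have $\Gamma\ge c/s$ on its support. Lemma 3 and the conditional Jensen inequality give
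$$c\int\frac{u(t)^2}{|t|^2+\tau/\rho^2}\,dt\le\rho^2\,\mathbb E|\zeta|^2\le\mathbb E|J|^2\le4\int\sum_i\sigma_i^2(\partial_iu)^2dt.\tag{7}$$
Let $\rho\to\infty$ and optimize over $u$ to get $c\le\Lambda_*$. The two optimality statements follow from (a) and from $\Gamma_{\rm or}=\kappa^2/s$ for large $|\eta|$.

(c) The lower bound follows from Theorem 2(a) and (b), whose proofs do not use this part. For the upper bound, let $u^2$ be the density of $N(0,\operatorname{diag}(\sigma_i))$. Since $q\ge3$, cutting $u$ off near zero and infinity changes both integrals in (3) by amounts that tend to zero. The numerator is $S_1$. The denominator is $\mathbb E[1/\sum\sigma_iN_i^2]$. Lemma 4 gives
$$\Lambda_*\le S_1\Big(S_1-\frac{2S_2}{S_1+4\sigma_1}\Big).$$
The Hausman statement follows from $\kappa=S_1$, $\sigma_1\le S_1$ and
$$(S_1-2\beta)_+^2\ge S_1^2-4S_2.\tag{8}$$

(d) By (6), the risk of a rule is $\mathbb E|\xi|^2+\mathbb E|AX-\gamma(X)-A\eta|^2$. Fix $\eta_0$ and restrict to $\eta=\eta_0+M^\top t$, $t\in\mathbb R^r$. The likelihood ratio depends on $X$ only through $t^\top AX$, so $AX$ is sufficient. It is a nondegenerate normal vector in the $q$-dimensional range of $M$, and its mean runs over that whole range.

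Condition $AX-\gamma(X)$ on $AX$ and project on this range. Neither step raises the risk. If $\Gamma\ge0$ everywhere and $\Gamma(\eta_0)>0$, the result dominates $AX$, contradicting (F2). ∎

### A.4 Proof of Theorem 2

(a) By (5), $d_i^2+4\sigma_id_i=L$ for every $i$. Hence
$$2\sum_i\sigma_i\partial_ig_i-|g|^2=\frac{2\sum_i\sigma_id_i}{|x|^2}-\frac{\sum_i(4\sigma_id_i+d_i^2)x_i^2}{|x|^4}=\frac{\Lambda}{|x|^2},$$
and Lemma 2 gives the gain.

Put $p_i=\sigma_i/(d_i+2\sigma_i)$. Then $0<p_i<1/2$, $\sum p_i=1$ by (4), and $p_id_i=\sigma_i(1-2p_i)$. Writing $L=\sum p_i(d_i^2+4\sigma_id_i)$ gives
$$\Lambda=\sum_i\big(2\sigma_id_i(1-2p_i)-p_id_i^2\big)=\sum_ip_id_i^2>0 .$$
So $\Gamma>\Lambda/s$, and Theorem 1(b) forces $\Lambda\le\Lambda_*$.

(b) By Jensen's inequality, $\sqrt\Lambda\ge\sum p_id_i=S_1-\sum2p_i\sigma_i$. The numbers $2p_i$ lie in $(0,1)$ and sum to two, so the last sum is at most $\sigma_1+\sigma_2$.

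Next, $\kappa=\sum_{i\le q}f_i^\top Mf_i$. Bound the first two terms by $\nu$ and each other term by $\sigma_i$. This gives $\kappa\le2\nu+\sum_{i\ge3}\sigma_i$.

For the remaining bound assume $S_1>2\beta$, since otherwise it is trivial. The function
$$\Phi(l)=2\sum_i\sigma_i\sqrt{l+4\sigma_i^2}-4S_2-l,\qquad l\ge0,$$
is concave, with $\Phi'(L)=0$ and $\Phi(L)=\Lambda$. Take $l=S_1^2-4\beta^2$. The map $\sigma\mapsto\sqrt{l+4\sigma^2}$ is convex, so Jensen's inequality with weights $\sigma_i/S_1$ gives
$$\sum_i\sigma_i\sqrt{l+4\sigma_i^2}\ge S_1\sqrt{l+4\beta^2}=S_1^2 .$$
Therefore $\Lambda\ge\Phi(l)\ge S_1^2-4S_2+4\beta^2=(S_1-2\beta)^2$.

(c) The inequality $R<(\kappa^2-\Lambda)/s$ follows from (1), and the first bound on its coefficient from (b). For the second bound, $0<\kappa\le S_1$ and (8) give
$$\Lambda\ge(\kappa/S_1)^2\Lambda\ge(\kappa/S_1)^2(S_1^2-4S_2).$$
The comparison with $4\kappa\nu$ is strict because $\nu>0$.

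Finally, the maximizer in (1) is $w=\kappa/\max(s,\kappa)$, and $\Gamma>\Lambda/s\ge2w\sqrt\Lambda-w^2s$. Hence $R<2w(\kappa-\sqrt\Lambda)\le4\nu w$. ∎

### A.5 Proof of Theorem 3

In the Hausman case $\Gamma_{\rm or}=\tau^2/s$.

(a) The Hardy rule gains at least as much as the spectral rule, so we treat the latter. Rescale so that $\tau=1$. Then $s\ge1$, $\beta=S_2\ge1/q$ and $\sigma_1\le b:=\sqrt\beta$. If $\beta\ge1/3$, then $R\le\Gamma_{\rm or}\le1\le3\beta$.

Otherwise $q\ge3$ and $\Lambda\ge(1-2\beta)^2$. Put $D=s^2+4bs-2\beta$. Lemma 4 gives
$$\mathbb E[1/T]\ge\frac{s+4b}{D}=\frac1s+\frac{2\beta}{sD}.$$
With $c=1-4\beta$, it follows that
$$\frac{sR}{\beta}\le3+c-\frac{2(1-2\beta)^2}{D}.$$
If $c\le0$ we are done. If $c>0$, use the two identities
$$s^2(1+4b-2\beta)-D=(s-1)\big(4bs-2\beta(s+1)\big)\ge0,$$
$$2(1-2b^2)^2-(1-4b^2)(1+4b-2b^2)=\big(b-\tfrac13\big)^2\big(16b+\tfrac{26}3\big)+\tfrac1{27}>0 .$$
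Together they give $2(1-2\beta)^2/D\ge c/s^2$. Thus
$$sR/\beta\le3+c(1-s^{-2})\le3+2(s-1)\le3s .$$

(b) We may assume $\sup R<\infty$. Take the prior $\eta\sim N(0,\Sigma)$. Then $\zeta=X/2$ and $\mathbb E|\zeta|^2=\tau/2$. Lemma 3(a), with $\Gamma_0=\tau^2/s-\sup R$, gives
$$\sup R\ge\tau^2\,\mathbb E[1/s]-\tau/2 .$$
Apply Lemma 4 to $s=\tau+|\eta|^2$, which has mean $2\tau$. With $z=S_2/(\tau+2\sigma_1)$,
$$\mathbb E[1/s]\ge\frac1{2\tau-z}\ge\frac1{2\tau}+\frac z{4\tau^2}.$$
Hence $\sup R\ge z/4$, as claimed.

(c) *Upper bound.* Let $c_1=\sigma_2/\sigma_1$, let $c_i=1$ for $i\ge2$, and put $k=\sum c_i\sigma_i$. Then $k-2c_i\sigma_i\ge a>0$ for every $i$. Define
$$g_i(x)=\frac{c_ix_i}{Q(x)},\qquad Q(x)=\sum_i\frac{c_i^2x_i^2}{k-2c_i\sigma_i}.\tag{9}$$
Differentiation gives $\sum\sigma_i\partial_ig_i=\sum c_i^2x_i^2/Q^2=|g|^2$. By Lemma 2 and (6),
$$\Gamma=\mathbb E|g|^2=\mathbb E[(X-\eta)^\top g].$$
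Since $aQ\le\sum c_i^2x_i^2\le\sum c_ix_i^2$, we have $|g|^2\ge a/Q$ and $x^\top g\ge a$.

For $\epsilon>0$, Gaussian integration by parts gives
$$\mathbb E\frac{\eta_iX_i}{Q+\epsilon}=\eta_i^2\,\mathbb E\frac1{Q+\epsilon}-\frac{2\sigma_ic_i^2}{k-2c_i\sigma_i}\,\mathbb E\frac{\eta_iX_i}{(Q+\epsilon)^2}.$$
The last expectation is nonnegative, because $Q$ is even in each coordinate and
$$\mathbb E\big[\eta_iX_i\,\big|\,|X_1|,\dots,|X_q|\big]=\eta_i|X_i|\tanh(\eta_i|X_i|/\sigma_i)\ge0.\tag{10}$$
Let $\epsilon\to0$, multiply by $c_i\le1$ and sum over $i$. This gives
$$\mathbb E[\eta^\top g]\le|\eta|^2\,\mathbb E[1/Q]\le|\eta|^2\,\Gamma/a .$$
Hence $\Gamma\ge a-|\eta|^2\Gamma/a$, that is, $\Gamma\ge a^2/(a+|\eta|^2)$. The map $z\mapsto z^2/(z+|\eta|^2)$ has derivative at most one on $z>0$. So $R\le\tau-a=\sigma_1+\sigma_2$.

*Sharpness.* Let $\Sigma=I_q$. Draw $t$ from a density $p=u^2$ with $u\in C_c^\infty(0,\epsilon)$, and then draw $\eta\sim N(0,(e^t-1)I_q)$. Put $\ell=p'(t)/p(t)$ and $\mathcal I=\mathbb E\ell^2<\infty$.

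Given $t$, we have $X\sim N(0,e^tI_q)$, so $\zeta=\mathbb E[e^{-t}\mid X]\,X$. The $t$-derivative of the joint density of $(t,X)$ integrates to zero in $t$. Hence $\mathbb E[\ell-q/2+e^{-t}T/2\mid X]=0$, and $|\zeta|^2=(\mathbb E[q-2\ell\mid X])^2/T$.

Now $\mathbb E[1/T\mid t]=e^{-t}/(q-2)$ and $\mathbb E[\ell e^{-t}]=\mathbb Ee^{-t}$. Therefore
$$\mathbb E|\zeta|^2\le\frac{\mathbb E[(q-2\ell)^2e^{-t}]}{q-2}\le\frac{(q^2-4q)\,\mathbb Ee^{-t}+4\mathcal I}{q-2}\le(q-2)\,\mathbb Ee^{-t}+\frac{4\mathcal I}{q-2}.$$
Jensen's inequality given $t$ shows that $\mathbb E\Gamma_{\rm or}\ge q\,\mathbb Ee^{-t}$. By Lemma 3(a), every estimator has
$$\sup R\ge2e^{-\epsilon}-\frac{4\mathcal I}{q-2}.$$
Let $q\to\infty$ and then $\epsilon\to0$. The upper bound $\sigma_1+\sigma_2=2$ completes the proof. ∎

### A.6 Proofs of the propositions

*Proof of Proposition 1.* Suppose a path rule has $\liminf s\Gamma>c>0$. Repeat the derivation of (7) with the path bound of Lemma 3(a). For large $\rho$,
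$$c\int\frac{u(t)^2}{|t|^2+\tau/\rho^2}\,dt\le\mathbb E\big[(J^\top X)^2/|X|^2\big].$$
As $\rho\to\infty$, $X/|X|\to t/|t|$ almost surely, and $|J|^2$ is integrable. By dominated convergence, every $u\in C_c^\infty(\mathbb R^q\setminus\{0\})$ satisfies
$$c\int\frac{u^2}{|x|^2}\,dx\le4\int\frac{(x^\top\Sigma\nabla u)^2}{|x|^2}\,dx.\tag{11}$$

On $\{x_1>0\}$ use the coordinates $x=(e^{\sigma_1z},e^{\sigma_2z}y_2,\dots,e^{\sigma_qz}y_q)$. Then $dx=\sigma_1e^{\tau z}dz\,dy$ and $x^\top\Sigma\nabla=\partial_z$. For $z\ge0$ and $|y|\le\epsilon$,
$$e^{2\sigma_1z}\le|x|^2\le(1+\epsilon^2)e^{2\sigma_1z}.$$
Put $a_0=\tau-2\sigma_1$ and $u=e^{-a_0z/2}\chi_0(z/k)\chi_1(y)$. Here $\chi_0\in C_c^\infty(0,1)$ has $\int\chi_0^2=1$, and $\chi_1\ne0$ is smooth with support in $\{|y|\le\epsilon\}$. Then (11) gives
$$c\le(1+\epsilon^2)\int_0^1(2\chi_0'/k-a_0\chi_0)^2 .$$
Letting $k\to\infty$ and $\epsilon\to0$ yields $c\le a_0^2$. Therefore $\limsup sR\ge\tau^2-a_0^2=4\sigma_1(\tau-\sigma_1)$. ∎

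*Proof of Proposition 2.* (a) Since $X\ne0$ almost surely, the continuous mapping theorem reduces the claim to joint continuity of $\gamma(x)$ in $(M,x)$, for $M$ invertible and $x\neq0$. For the spectral rule,
$$\gamma(x)=M\Big\{\big(L(M^\top M)^{-1}+4I\big)^{1/2}-2I\Big\}\frac{x}{|x|^2},$$
and the root $L$ of (4) is continuous in $M$.

For the Hardy rule, $\gamma=-2M\nabla\log\psi$. Here $\psi$ is built as in A.2, with $y=(M^\top M)^{-1/2}x$ and $v(\omega)=|M\omega|^{-2}$. If $M_n\to M$, the lowest eigenvalues converge, by their Rayleigh quotients. Elliptic estimates bound the $L^2$-normalized eigenfunctions in $C^3$. By simplicity, every subsequential $C^2$ limit is the positive normalized eigenfunction for $M$. So $\nabla\log\psi$ converges locally uniformly off the origin.

(b) This is the positive-part argument of Baranchik (1964). By (6) with $A=I$, the risk is
$$\mathbb E|\xi|^2+\sum_i\mathbb E(b_iX_i-\eta_i)^2,\qquad b_i=1-d_i/|X|^2 .$$
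Clipping replaces $b_i$ by $\max(b_i,0)$. This lowers the $i$th term by $\mathbb E[\mathbf 1\{b_i<0\}(b_i^2X_i^2-2b_i\eta_iX_i)]$, which is nonnegative by (10). ∎
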